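# Testing MCAR when the causes of missingness are missing too: A sharp threshold for covariance tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Aleksić (2025) tests the MCAR assumption through covariances between response indicators and partially observed variables. Under an alternative, these covariances are computed on selected cases, and the selection may cancel the dependence being sought. This paper determines when that can happen.

We allow an arbitrary bounded distribution of $d$ variables. Each variable is observed at a rate of at least $p$, with a probability that is an unknown monotone function of a linear score in the other variables. Let $B$ bound the total weight of each score. If $B\le p$, the largest covariance detects every departure from MCAR of a given size with $O(\log d)$ rows, which is optimal. If $B>p$, there are identified mechanisms, with response probabilities bounded away from zero, against which every test needs $\exp(c\log d/\log\log d)$ rows. Hence no other measure of dependence can move the threshold.

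The order of this exponent is exact for balanced scores when the indicators are uncorrelated under the null. If response probabilities may be polynomially small, allowing correlated indicators under the null raises the sample size from polynomial to $\exp(d^{c})$.

## 1 Introduction

An analyst who tests whether data are missing completely at random (MCAR) usually hopes not to reject, and then to analyze the available cases. This is justified only if the test would have noticed a plausible alternative. In a wide table, the nonresponse on one variable is often driven by other variables that are themselves incomplete. Complete rows are then rare, and the evidence against MCAR is filtered by the mechanism under examination. One therefore needs to know whether the missingness in some variables can conceal the missingness in others.

### 1.1 Paper aim and structure

Aleksić (2025) extended a covariance-based test in order to reach such alternatives, and studied its power by simulation. He proposed two further directions: letting the dimension grow, and replacing covariance by a measure that characterizes dependence. Our aim is to establish what the covariances detect in high dimension, and whether any other statistic can detect substantially more.

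Subsection 1.2 reviews earlier work, and Subsection 1.3 introduces the statistics. Section 2 gives the power guarantee and the main result, Theorem 1, which identifies the threshold. Section 3 studies the sample size needed above the threshold. Section 4 lists what remains open. All proofs are in Appendix A.

### 1.2 Tests of MCAR and their power

The tests of Fuchs (1982) and Little (1988) compare missingness patterns within a parametric model. Li and Yu (2015) and Spohn et al. (2021) proposed nonparametric comparisons. Yuan et al. (2018) showed that tests based on the homogeneity of means and covariances can be blind to departures from MCAR.

Berrett and Samworth (2023) proved that the alternatives detectable with unlimited data are those whose pattern distributions are incompatible. Bordino and Berrett (2025) studied the corresponding question for covariance matrices. The guarantees in both papers are expressed through sample sizes within patterns. Simas et al. (2026) obtained the minimax separation rate on a fixed finite sample space. Cuparić et al. (2026) list high-dimensional MCAR testing as a topic for further research.

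Our alternatives belong to the block-parallel model (Mohan et al., 2013; Nabi and Bhattacharya, 2023). This is a submodel of the no self-censoring model of Shpitser (2016) and Sadinle and Reiter (2017). These models are identified, and Malinsky et al. (2022) developed inference when the probability of a complete row is bounded below. In our setting that probability may be exponentially small.

Lower bounds for estimation under arbitrary selection appear in Ma et al. (2024) and in the preprint arXiv:2612.36050. There a value may censor itself, which we exclude.

Several of our tools are borrowed. The covariance inequality for monotone links is the one underlying Kalai and Sastry (2009). The condition $B\le p$ resembles the condition of Dobrushin (1968). The lower bounds use a broadcast process on a tree (Evans et al., 2000), the mixture method (Ingster and Suslina, 2003), moment matching (see, e.g., Wu and Yang, 2016), and Doeblin minorization. To our knowledge, the threshold and the two constructions of hidden mechanisms are new.

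### 1.3 The covariance statistics

Consider $n$ independent copies of $(Y,R)$, where $Y\in\mathbb R^d$ and $R\in\{0,1\}^d$. We observe $Z_u=Y_u$ if $R_u=1$, and $Z_u=*$ otherwise.

Aleksić (2024) used the covariances of the indicators with complete columns. For an incomplete column $u$, let $\hat n_u$ be the number of observed values and $\hat\mu_u$ their mean. The centered statistic of Aleksić (2025) simplifies to

$$
\hat T_{uv}=\frac1{n-1}\sum_{i=1}^n (Y_{iu}-\hat\mu_u)R_{iu}R_{iv},\qquad u\ne v .
$$

Put $\psi(x)=\max\{-2,\min\{x,2\}\}$, and let primes refer to a second row. Let $U_{uv}$ be the $U$-statistic with kernel

$$
\tfrac12R_uR_u'\,\psi(Y_u-Y_u')\,(R_v-R_v'). \tag{1}
$$

If column $u$ has range at most 2, then $U_{uv}=(\hat n_u/n)\hat T_{uv}$. The truncation only serves to remove moment assumptions under the null.

The *covariance test* of level $\alpha$ rejects MCAR when

$$
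M_n:=\max_{u\ne v}|U_{uv}|\ \ge\ c_n:=\sqrt{\frac{2\log(2d^2/\alpha)}{\lfloor n/2\rfloor}} . \tag{2}
$$

## 2 The detection threshold

### 2.1 The alternatives

Write $\pi_v=\mathbf P(R_v=1\mid Y)$, $p_v=\mathbf E R_v$ and $m_v=\mathbf E(Y_v\mid R_v=1)$. For $B>0$, $0<p<1$ and $\delta\ge0$, let $\mathcal A_d(B,p,\delta)$ be the class of laws of $(Y,R)$ with the following properties.

- **(A1)** Given $Y$, the indicators are independent and $\pi_v=g_v(\beta_v^{\mathsf T}Y)$. Each link $g_v:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz. The coefficients satisfy $\beta_{vv}=0$ and $\|\beta_v\|_1\le B$.
- **(A2)** For every $v$, we have $p_v\ge p$ and $\pi_v\ge\delta$ almost surely.
- **(A3)** For every $u$, we have $|Y_u-m_u|\le1$ almost surely.

The links and coefficients are unknown, and the coefficients may have either sign. The dependence among the variables is unrestricted. For bounded data, (A3) is a choice of units. No column has to be complete.

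For example, the logistic mechanism $\operatorname{logit}\pi_v=\alpha_v+b_v^{\mathsf T}Y$ with $b_{vv}=0$ satisfies (A1) with $B=\max_v\|b_v\|_1/4$. If its missingness probabilities never exceed 10%, the slope of the link is at most $0.09$ on the relevant range. In that case $B\le p$ covers all $\|b_v\|_1\le10$.

We measure the departure from MCAR by

$$
s=\max_v s_v,\qquad s_v^2=\mathbf{Var}(\pi_v).
$$

Within the class, MCAR holds exactly when $s=0$. If $\delta>0$, the mechanism is identified, because $\pi_v=\mathbf P(R_v=1\mid Y_{-v},R_{-v}=\mathbf 1)$.

Let $n^*=n^*(d,B,p,\delta,\varepsilon)$ be the smallest sample size at which some test has both of the following properties:

- its type I error is at most $1/4$ under every MCAR law, including those with correlated indicators;
- its type II error is at most $1/4$ under every law in $\mathcal A_d(B,p,\delta)$ with $s\ge\varepsilon$.

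### 2.2 Alternatives that the covariances detect

Put $\gamma_{uv}=\mathbf EU_{uv}$ and $\Gamma=\max_{u\ne v}|\gamma_{uv}|$. Under (A3), $\gamma_{uv}=p_u^2\,\mathbf{Cov}(Y_u,R_v\mid R_u=1)$. The following lemma limits the dependence that can remain when all of these covariances are small. It is proved in Subsection A.1.

**Lemma 1.** *Every law in $\mathcal A_d(B,p,0)$ satisfies*

$$
s^2\left(1-\frac{B}{\sqrt{p^2+s^2}}\right)\le\frac{B\,\Gamma}{p^2}.
$$

The bound involves neither the dimension nor the probability of a complete row. It has two consequences, proved in Subsection A.2.

**Corollary 1.** *For $n,d\ge2$, test (2) has level at most $\alpha$ under every MCAR law. Suppose that $\varepsilon>0$ and $\varepsilon^2>B^2-p^2$, and put*

$$
\Delta=\frac{p^2\varepsilon^2}{B}\left(1-\frac B{\sqrt{p^2+\varepsilon^2}}\right).
$$

*If $\lfloor n/2\rfloor\ge8\Delta^{-2}\log(2d^2/\alpha)$, the test has power at least $1-\alpha$ against every law in $\mathcal A_d(B,p,0)$ with $s\ge\varepsilon$.*

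**Corollary 2.** *Let $B<p$, and write $R_A=\prod_{u\in A}R_u$. Under any law in $\mathcal A_d(B,p,0)$, with probability at least $1-\alpha$,*

$$
\big|\mathbf E\{f(Y_A)\mid R_A=1\}-\mathbf Ef(Y_A)\big|\le\frac{|A|}{\mathbf P(R_A=1)}\sqrt{\frac{B(M_n+c_n)}{p(p-B)}}
$$

*simultaneously for all sets $A$ with $\mathbf P(R_A=1)>0$ and all $f$ with $|f|\le1$.*

Thus, for $B<p$, a small test statistic bounds the bias of available-case averages.

### 2.3 Alternatives that hide from every test

Corollary 1 is silent about small departures when $B>p$. Our main result shows that the difficulty is shared by all tests. The proof is in Subsections A.3 and A.4.

**Theorem 1.** *Fix $B>0$, $0<p<1$, $0\le\delta\le p^2$ and $0<\varepsilon<\min\{B,p(1-p)\}$, and let $d\to\infty$.*

*(a) If $\varepsilon^2>B^2-p^2$, and in particular if $B\le p$, then $n^*$ is of exact order $\log d$. The covariance test attains this order.*

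*(b) If $\varepsilon^2<B(B-p)$, then*

$$
n^*\ \ge\ \left(\frac Bp\right)^{\left(\frac12-o(1)\right)\log d/\log\log d}.
$$

*This bound holds even if the null is the single law in which the variables are independent uniform signs, each observed independently with probability $p$. It also holds if all nonzero coefficients are required to be equal.*

**Remark 1.** The bound in (b) exceeds every power of $\log d$. Hence all fixed departures can be detected with polylogarithmically many rows if and only if $B\le p$, and in that case covariances suffice. Distance covariance, kernel statistics and classifiers cannot extend this range.

The comparison continues above the threshold, as long as $\sqrt{B(B-p)}\le p(1-p)$. Since $B^2-p^2<2B(B-p)$, the signal that the covariance test needs is within a factor $\sqrt2$ of the signal that any test needs at such sample sizes.

**Remark 2.** The mechanism in (b) is a cascade. One indicator depends on the average of several signs with a latent mean $\theta$. If each of these signs is observed with probability $p/(1+y\theta)$ when it equals $y$, its observed law does not depend on $\theta$.

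This selection would be self-censoring, so we pass it on to a further layer of variables, and repeat. For $B>p$, a new layer needs to act in only about a fraction $p/B$ of the cases in which the previous one acts. The last layer then leaves almost no trace. Some available-case means in the cascade have a bias that does not vanish as $d$ grows.

The links used in Theorem 1(b) are piecewise linear. The threshold is also present for the logistic link, as Subsection A.5 shows.

**Proposition 1.** *Let $p=1/2<B$. There are $\varepsilon,\delta,c>0$ such that $n^*\ge\exp(c\sqrt{\log d})$ for all large $d$, even if the alternatives are restricted to logistic mechanisms.*

## 3 Sample size above the threshold

Aleksić (2025) treats uncorrelated and correlated response indicators separately. Below the threshold this distinction does not affect the order of the sample size. Above it, the distinction can be decisive.

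### 3.1 Uncorrelated response indicators

Fix $\Lambda\ge1$. Call a mechanism *balanced* if every nonzero $\beta_v$ satisfies

$$
\|\beta_v\|_\infty\le\Lambda\|\beta_v\|_1/|\operatorname{supp}\beta_v| .
$$

This includes signed sums over arbitrary sets of variables, of any sizes.

Define $n^\circ$ like $n^*$, with two restrictions. The null consists of the MCAR laws with pairwise uncorrelated indicators, and the alternatives are balanced. This null contains every MCAR law satisfying (A1). The next theorem, proved in Subsection A.6, shows that the cascade is essentially the worst case for this problem.

**Theorem 2.** *Fix $B>p$, $\varepsilon>0$ and $\Lambda\ge1$.*

*(a) For fixed $\delta>0$, as $d\to\infty$,*

$$
n^\circ\le\left(\frac Bp\right)^{(8+o(1))\log d/\log\log d}.
$$

*Consequently, under the conditions of Theorem 1(b) with $\delta>0$, the quantity $\log n^\circ$ is of exact order $\log d/\log\log d$.*

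*(b) There is a constant $C=C(B,p,\varepsilon,\Lambda)$ such that $n^\circ\le(d/\delta)^C$ for all $d\ge2$ and $0<\delta\le1$.*

The test again uses only covariances. It computes them on the cases where a small set of variables is observed, and adds the covariances among the indicators. Thus $d^{o(1)}$ rows suffice for every fixed $B$, although such a sample typically contains no complete row.

### 3.2 Correlated response indicators

The polynomial bound fails for the full MCAR null, at every $B>p$. The proof is in Subsection A.7.

**Theorem 3.** *Fix $B>p$ and $0<\varepsilon^2<p(\min\{B,1\}-p)$. There are $c,t_0>0$ such that, for every integer $t\ge t_0$,*

$$
d\ge t^7\quad\text{and}\quad 0<\delta\le t^{-16}/2\qquad\Longrightarrow\qquad n^*\ge e^{ct}.
$$

*This holds even if all nonzero coefficients are required to be equal.*

**Remark 3.** Take $\delta=d^{-r}$ for any fixed $r>0$, and consider balanced alternatives. Polynomially many rows suffice if the null has uncorrelated indicators. A test that remains valid under correlated indicators needs at least $\exp(c\,d^{\min\{1/7,\,r/16\}})$ rows. All of the mechanisms involved are identified.

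## 4 Conclusion and outlook

For monotone mechanisms without self-censoring, the comparison of $B$ with $p$ decides whether missingness can conceal itself. Up to the threshold, available-case covariances have the optimal dependence on the dimension. Beyond it, no test detects all fixed departures with polylogarithmically many rows.

Some questions are not settled here:

- Theorem 1 leaves open the window $B(B-p)\le\varepsilon^2\le B^2-p^2$.
- The constants $1/2$ and $8$ in the exponents do not match.
- The upper bound above the threshold requires balanced coefficients and the uncorrelated null. For fixed $\delta>0$, we do not know whether these restrictions can be removed.

The critical value in (2) is conservative, and we have not studied the test numerically. A sharper calibration would be desirable in applications.

## Appendix A: Proofs

We use two inequalities of Hoeffding (1963). An average of $k$ independent variables in $[-1,1]$ deviates from its mean by at least $x$ with probability at most $2e^{-kx^2/2}$. The same bound, with $k=\lfloor n/2\rfloor$, holds for a $U$-statistic of order two with kernel in $[-1,1]$.

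For the lower bounds, note that $n<n^*$ whenever a mixture of alternative laws of the observed $n$-row table is at total variation distance less than $1/2$ from a null law. The letters $c,C$ denote positive constants that depend only on the fixed parameters.

### A.1 Proof of Lemma 1

Put $\tilde Y_u=Y_u-m_u$ and $e_v=\pi_v-p_v$. Then $\mathbf E(\pi_u\tilde Y_u)=0$. By (A3), the truncation in (1) is inactive. Conditional independence gives, for $u\ne v$,

$$
\gamma_{uv}=\tfrac12\mathbf E\big[\pi_u\pi_u'(\tilde Y_u-\tilde Y_u')(e_v-e_v')\big]=p_u\,\mathbf E(\tilde Y_u\pi_ue_v).
$$

Hence, for every real $b$,

$$
\mathbf E(\tilde Y_ue_v)=\frac{b\,\gamma_{uv}}{p_u}+\mathbf E\big[\tilde Y_u(1-b\pi_u)e_v\big]. \tag{3}
$$

A nondecreasing 1-Lipschitz function satisfies

$$
\{g(x)-g(x')\}^2\le(x-x')\{g(x)-g(x')\}. \tag{4}
$$

Applying (4) to two independent rows yields

$$
s_v^2\le\sum_{u\ne v}\beta_{vu}\,\mathbf E(\tilde Y_ue_v). \tag{5}
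$$

Take $b=p_u/(p_u^2+s_u^2)$ in (3). Then $b/p_u\le p^{-2}$ and

$$
\mathbf E(1-b\pi_u)^2=\frac{s_u^2}{p_u^2+s_u^2}\le\frac{s^2}{p^2+s^2}.
$$

Since $|\tilde Y_u|\le1$, the Cauchy–Schwarz inequality gives

$$
|\mathbf E(\tilde Y_ue_v)|\le\frac{\Gamma}{p^2}+\frac{s^2}{\sqrt{p^2+s^2}} .
$$

Substitute this in (5) for a $v$ with $s_v=s$. ∎

### A.2 Proofs of Corollaries 1 and 2

By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ we have $|U_{uv}-\gamma_{uv}|<c_n$ for all $u\neq v$.

Under MCAR, $\psi(Y_u-Y_u')$ has mean zero and is independent of the indicators. So $\Gamma=0$, which proves the level.

The left side in Lemma 1 increases with $s$ wherever it is positive. Thus $s\ge\varepsilon$ implies $\Gamma\ge\Delta\ge2c_n$, which proves the power statement.

If $B<p$, Lemma 1 gives $s^2\le B\Gamma/\{p(p-B)\}$. On the event above, $\Gamma\le M_n+c_n$. With $\pi_A=\prod_{u\in A}\pi_u$, the bias in Corollary 2 equals $\mathbf{Cov}(f(Y_A),\pi_A)/\mathbf E\pi_A$. Since $|\pi_A-\prod_{u\in A}p_u|\le\sum_{u\in A}|e_u|$, the standard deviation of $\pi_A$ is at most $|A|s$. Corollary 2 follows. ∎

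### A.3 A lemma on randomly placed columns

Let $\nu$ be the law on $\{-1,1,*\}$ with masses $p/2,\ p/2,\ 1-p$. The null law in Theorem 1(b) gives an observed table with independent entries of law $\nu$.

**Lemma 2.** *Suppose that $(Z_1,\dots,Z_N)\in\{-1,1,*\}^N$ satisfies*

$$
\mathbf E\,\chi^2\big(\mathcal L(Z_u\mid Z_1,\dots,Z_{u-1}),\,\nu\big)\le\chi\qquad\text{for all }u .
$$

*Draw $n\le1/\chi$ independent rows. Place each of the $N$ columns at an independent uniform position within its own group of $4N$ columns. Fill all other columns with independent entries of law $\nu$. Then the law of the table is at total variation distance less than $1/2$ from the product of copies of $\nu$.*

*Proof.* Put $D=4N$. Condition on the earlier groups and on the positions chosen in them. Let $f$ be the conditional density of the $u$th inserted column with respect to $\nu^{\otimes n}$. Independence of the rows gives

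$$
\mathbf E\int f^2\,d\nu^{\otimes n}\le(1+\chi)^n\le e .
$$

The $u$th group has conditional density $D^{-1}\sum_{j\le D}f(z_j)$, where $z_j$ is its $j$th column. Its chi-square divergence from the null is $(\int f^2\,d\nu^{\otimes n}-1)/D$.

Kullback–Leibler divergence is convex and is bounded by chi-square divergence. By the chain rule, the divergence of the whole table is at most $N(e-1)/D<1/2$. Pinsker's inequality completes the proof. ∎

### A.4 Proof of Theorem 1

**Part (a).** The upper bound is Corollary 1.

For the lower bound, let $Y$ consist of independent uniform signs, and choose $J$ uniformly from $\{2,\dots,d\}$. Put $\pi_1=p+\varepsilon Y_J$, and $\pi_v=p$ for $v\ne1$. For each $J$ this law is in the class and has $s=\varepsilon$. Its observed likelihood ratio with respect to the null is

$$
L_J=\prod_{i=1}^n\left(1+\frac{\varepsilon\,Y_{iJ}R_{iJ}(R_{i1}-p)}{p(1-p)}\right).
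$$

Under the null, $\mathbf EL_JL_{J'}=1$ for $J\ne J'$, and $\mathbf EL_J^2=\{1+\varepsilon^2/(1-p)\}^n$. The mixture over $J$ therefore has chi-square divergence less than $e^{n\varepsilon^2/(1-p)}/(d-1)$. Total variation is at most half the square root of this divergence, so

$$
n^*\ge(1-p)\varepsilon^{-2}\log(d-1).
$$

**Part (b).** We construct the cascade and apply Lemma 2.

*Step 1: Parameters.* For every $\kappa\in(1,B/p)$ sufficiently close to $B/p$, the assumptions on $\varepsilon$ allow us to choose $a_0>0$ with

$$
a_0^2<1-1/\kappa,\qquad \varepsilon<\kappa pa_0<p(1-p).
$$

In particular, $a_0<1-p$. The recursion

$$
a_\ell=\frac{a_{\ell-1}}{\kappa(1-a_{\ell-1}^2)} \tag{6}
$$

decreases geometrically, because $\kappa(1-a_0^2)>1$. Follow it up to an index $\ell_0\ge1$ at which $a:=a_{\ell_0}<1-1/\kappa$, and put $a_\ell=a$ for $\ell>\ell_0$.

Set $h_\ell=p/(1-a_{\ell-1}^2)$ for $1\le\ell\le\ell_0$, and $h_\ell=p$ for all other $\ell\ge0$. Fix $\tau\in(0,1/2)$ with $\kappa p/(1-2\tau)<B$.

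*Step 2: Links.* Let $k$ be a large integer. For a function $F$, let $\bar F(\theta)$ be the expectation of $F$ at the average of $k$ independent signs of mean $\theta$.

Let $H_\ell$ be the continuous odd function that is $0$ on $[0,\tau a_\ell]$, is $a_\ell$ on $[(1-\tau)a_\ell,\infty)$, and is linear in between. Then $\bar H_\ell$ is odd, and $\bar H_\ell(a_\ell)\to a_\ell$ as $k\to\infty$. Define

$$
G_\ell=h_\ell+\frac{\kappa pa_\ell}{\bar H_\ell(a_\ell)}\,H_\ell .
$$

This normalization gives the exact identity

$$
\bar G_\ell(\theta)=h_\ell+\kappa p\theta,\qquad\theta\in\{-a_\ell,0,a_\ell\}. \tag{7}
$$

There are at most $\ell_0+2$ different functions $G_\ell$. For large $k$, they are all nondecreasing and $B$-Lipschitz.

As $k\to\infty$, the endpoints of their ranges converge to $p/(1\pm a_{\ell-1})$ for $1\le\ell\le\ell_0$, and to $p\pm\kappa pa_\ell$ otherwise. These limits lie in $(p^2,1)$. So for large $k$ we have $G_\ell\ge p^2$ and $\omega\le G_\ell\le1-\omega$, with a constant $\omega>0$.

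*Step 3: The data.* Index the variables by the vertices of a rooted $k$-ary tree with levels $0,\dots,L$, where $L\ge\ell_0+2$. Each internal vertex $v$ also carries an auxiliary state $\theta_v$. At the root $o$, let $Y_o$ and $\theta_o/a_0$ be independent uniform signs.

Given $\theta_v$, generate the children $u$ of $v$ independently, with

$$
\mathbf P(Y_u=y\mid\theta_v)=\frac{1+y\theta_v}{2},\qquad y=\pm1 .
$$

If the child $u$ is internal and lies at level $\ell$, assign its state as follows.

- For $\ell\le\ell_0$, put $\theta_u=-Y_u\theta_v\,a_\ell/a_{\ell-1}$.
- For $\ell>\ell_0$, put $\theta_u=-Y_u\theta_v$ with probability $1/\{\kappa(1+Y_u\theta_v)\}$, and $\theta_u=0$ otherwise.

The last probability is less than one, since $\kappa(1-a)>1$. Up to level $\ell_0$, the states equal $\pm a_\ell$. At later levels, summing over the two values of $Y_u$ gives

$$
\mathbf E(\theta_u\mid\theta_v)=0,\qquad \mathbf P(\theta_u\ne0\mid\theta_v)=\kappa^{-1}\mathbf 1\{\theta_v\ne0\}. \tag{8}
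$$

*Step 4: The mechanism.* For an internal vertex $v$ at level $\ell$, let $\bar Y_v$ be the average of its children's values, and put $\pi_v=G_\ell(\bar Y_v)$. At the leaves put $\pi_v=p$. Draw the indicators independently with these probabilities. They depend on $Y$ alone, so (A1) holds, with all nonzero coefficients equal to $B/k$.

Let $u$ be an internal child of $v$. By (6) and (7), both rules of Step 3 give

$$
\mathbf E(\pi_u\mid Y_u=y,\theta_v)=\frac p{1+y\theta_v}.
$$

Indeed, the first rule gives $p(1-y\theta_v)/(1-\theta_v^2)$, and the second gives $p-py\theta_v/(1+y\theta_v)$. Consequently,

$$
\mathcal L(Z_u\mid\theta_v)=\nu . \tag{9}
$$

At the root, $Z_o$ also has law $\nu$. By (8), the values at the leaves have mean zero. Thus $p_u=p$ and $m_u=0$ at every vertex, and (A2) and (A3) hold. Moreover,

$$
s_o^2\ge\mathbf{Var}\{\mathbf E(\pi_o\mid\theta_o)\}=(\kappa pa_0)^2>\varepsilon^2 .
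$$

The variables at level 2 have true mean $-a_0a_1$ and available-case mean zero. This is the bias mentioned in Remark 2.

*Step 5: The observed dependence.* Order the vertices by level. Fix a vertex $u$ with parent $v$, where $v$ lies at level $\ell$. Let $\mathcal G$ be the $\sigma$-field generated by all values, states and indicators outside the subtree rooted at $u$. It determines the observations at all earlier vertices. Define $\mathcal G'$ in the same way, but without $R_v$.

Given $\mathcal G'$, the law of the subtree depends only on $\theta_v$. If $u$ is internal, the conditional law of $Z_u$ is $\nu$, by (9). If $u$ is a leaf, its conditional density with respect to $\nu$ differs from one by at most $|\theta_v|$.

The indicator $R_v$ depends on the subtree only through $Y_u$. The quantity $x=\bar Y_v-Y_u/k$ is $\mathcal G'$-measurable. Put

$$
\zeta_u=G_\ell(x+1/k)-G_\ell(x-1/k).
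$$

By Bayes' formula, conditioning additionally on $R_v$ multiplies each probability by a factor within $\zeta_u/\omega$ of one. So the density of $Z_u$ given $\mathcal G$ differs from one by at most

$$
|\theta_v|\,\mathbf 1\{u\text{ is a leaf}\}+2\zeta_u/\omega .
$$

By convexity of the chi-square divergence and (8), Lemma 2 applies with

$$
\chi=2\kappa^{\ell_0+1-L}+8\omega^{-2}\max_u\mathbf E\zeta_u^2 . \tag{10}
$$

The link $G_\ell$ is constant within distance $\tau a$ of each possible state. Hence $\zeta_u=0$ whenever $|\bar Y_v-\theta_v|\le\tau a-2/k$. Hoeffding's inequality gives $\mathbf E\zeta_u^2\le2e^{-ck}$ for large $k$.

*Step 6: Conclusion.* Take $k=\lceil C_0L\rceil$ with a sufficiently large constant $C_0$. Then $\chi\le C\kappa^{-L}$. The tree has $N\le2k^L$ vertices. Choose the largest $L$ with $16k^{2L}\le d$, so that $4N^2\le d$ and

$$
L=\left(\tfrac12+o(1)\right)\frac{\log d}{\log\log d}.
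$$

Place the columns as in Lemma 2. Let all remaining variables be independent uniform signs, each observed independently with probability $p$. Every placement defines an admissible alternative, so $n^*\ge c\kappa^L$. Since $\kappa$ can be taken arbitrarily close to $B/p$, the proof is complete. ∎

### A.5 Proof of Proposition 1

Let $G(x)=(1+e^{-4Bx})^{-1}$. This function is $B$-Lipschitz, $G-1/2$ is odd, and $G'(0)=B>p$. Choose $a\in(0,1)$ and $\kappa_0$ with

$$
\frac1{1-a}<\kappa_0<\frac{G(a)-p}{pa}.
$$

Repeat the cascade with $\ell_0=0$, $a_\ell=a$ and $G_\ell=G$ at all levels, and with $\kappa=(\bar G(a)-p)/(pa)$. For large $k$ we have $\kappa\ge\kappa_0$, and (7) holds with $h_\ell=p$.

Steps 3 and 4 give logistic alternatives with $\delta=G(-1)$ and $\varepsilon=\kappa_0pa$. Formula (10) remains valid with $\omega=G(-1)$, and now $\zeta_u\le2B/k$.

Taking $k=\lceil\kappa_0^L\rceil$ gives $\chi\le C\kappa_0^{-L}$. The requirement $16k^{2L}\le d$ allows $L\ge c\sqrt{\log d}$, and Lemma 2 applies. ∎

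### A.6 Proof of Theorem 2

Put $\kappa=B/p$. Fix $q>\kappa$, and let $\rho=(1-\kappa/q)/3$. Choose an integer $K$ such that

$$
M:=\frac{\rho^2K}{\Lambda\kappa^2}\ge2 .
$$

Define

$$
L=\left\lfloor\frac{\log(d/\varepsilon^2)}{\log M}\right\rfloor+1,\qquad t_*=\varepsilon q^{-L},\qquad \eta=c_0\,\delta^{2K}t_*^4 .
$$

We may assume $\varepsilon\le1/2$, since otherwise there are no alternatives. Take $c_0=c_0(B,p,q)$ small enough that

$$
B\eta\delta^{-2K}<t_*^2,\qquad \frac{B\eta}{p^2t_*^2}\le\rho,\qquad \frac{\kappa\sqrt\eta}{t_*^2}\le\rho . \tag{11}
$$

*The test.* Use the $U$-statistics with kernels

$$
\tfrac12R_AR_A'\,\psi(Y_u-Y_u')(R_v-R_v'),\qquad |A|\le K,\ u\in A,\ v\notin A, \tag{12}
$$

together with those with kernels $\tfrac12(R_v-R_v')(R_w-R_w')$, $v\ne w$. There are at most $2d^{K+2}$ statistics, and all have mean zero under the restricted null. Reject if any of them exceeds $\eta/2$ in absolute value.

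We claim that under every balanced alternative some mean exceeds $\eta$ in absolute value. Given the claim, Hoeffding's inequality yields

$$
n^\circ\le CK(\log d)\,\delta^{-4K}\varepsilon^{-8}q^{8L}. \tag{13}
$$

To prove the claim, suppose that all means are at most $\eta$ in absolute value.

*Scores with few variables.* Suppose that $A=\operatorname{supp}\beta_v$ has at most $K$ elements. Multiply the means of (12) by $\beta_{vu}$ and sum over $u\in A$. By (4),

$$
B\eta\ge\tfrac12\mathbf E\big[\pi_A\pi_A'\,\beta_v^{\mathsf T}(Y-Y')\,(\pi_v-\pi_v')\big]\ge\delta^{2K}s_v^2 .
$$

By (11), $s_v<t_*$. Therefore every $v$ with $s_v\ge t_*$ has more than $K$ nonzero coefficients. Balance then gives

$$
\|\beta_v\|_2^2\le\Lambda B^2/K . \tag{14}
$$

*Growth of the total dependence.* Put

$$
V(t)=\{v:s_v\ge t\},\qquad \Phi(t)=\sum_{v\in V(t)}s_v^2,
$$

so that $|V(t)|\le\Phi(t)/t^2$. Fix $t\ge t_*$. Sum (5) over $V(t)$ and use (3) with $b=1/p_u$. This gives

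$$
\Phi(t)\le\frac{B\eta}{p^2}|V(t)|+\frac1p\sum_us_u\Big\|\sum_{v\in V(t)}\beta_{vu}e_v\Big\|_{L^2}. \tag{15}
$$

By (11), the first term is at most $\rho\Phi(t)$. By the triangle inequality, the indices $u\notin V(t/q)$ contribute at most

$$
\frac{\kappa t}{q}\sum_{v\in V(t)}s_v\le\frac\kappa q\,\Phi(t).
$$

For $v\ne w$ we have $|\mathbf Ee_ve_w|=|\mathbf{Cov}(R_v,R_w)|\le\eta$. Hence

$$
\Big\|\sum_{v\in V(t)}\beta_{vu}e_v\Big\|_{L^2}\le\Big(\sum_{v\in V(t)}\beta_{vu}^2s_v^2\Big)^{1/2}+\sqrt\eta\sum_{v\in V(t)}|\beta_{vu}| .
$$

By Cauchy–Schwarz, (14) and (11), the indices $u\in V(t/q)$ contribute at most

$$
\kappa\sqrt{\Lambda/K}\,\sqrt{\Phi(t/q)\Phi(t)}+\rho\Phi(t).
$$

Substitute these bounds in (15). Since $1-\kappa/q-2\rho=\rho$, we obtain

$$
\Phi(t/q)\ge M\,\Phi(t)\qquad\text{for all }t\ge t_* .
$$

Under the alternative, $\Phi(\varepsilon)\ge\varepsilon^2$. Iterating $L$ times gives $\Phi(t_*)\ge M^L\varepsilon^2>d$. This is impossible, because each $s_v\le1$. The claim follows.

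*Choice of $K$.* For (a), take $K=\lfloor\log d/(\log\log d)^2\rfloor$. Then $L=(1+o(1))\log d/\log\log d$, and (13) gives

$$
\log n^\circ\le(8\log q+o(1))\frac{\log d}{\log\log d}.
$$

Now let $q$ decrease to $B/p$. The lower bound of Theorem 1(b) also applies to $n^\circ$, since its null has independent indicators and its alternatives are balanced.

For (b), take $q=2\kappa$ and a constant $K$. Then $L=O(\log d)$, and (13) is polynomial in $d$ and $1/\delta$. ∎

### A.7 Proof of Theorem 3

Here many variables share each response probability. This keeps the width of the cascade fixed and allows us to close it into a cycle, so that there is no last layer. Throughout, $t$ is large.

*Step 1: Parameters and mechanism.* By the assumption on $\varepsilon$, we can choose $p_1\in(p,\min\{B,1\})$ and $\rho\in(0,1)$ with

$$
(1-\rho)p_1>p,\qquad\rho(1-\rho)p_1^2>\varepsilon^2 . \tag{16}
$$

Indeed, take $p_1$ close to $\min\{B,1\}$ and $\rho$ slightly below $1-p/p_1$. Fix $\tau\in(0,1/5)$ with $p_1\le(1-5\tau)B$. Put $N=t^3$ and, for $i=0,\dots,t$,

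$$
o_i=t^{-16}+i^2t^{-6},\qquad q_i=\frac{o_i}{1+o_i},\qquad z_i=(1-\tau)\left(-1+\frac{\tau i}t\right).
$$

Then $\delta\le q_i\le o_i\le1/N$.

Let $G$ equal $q_i$ within distance $\tau/(8t)$ of $z_i$. Let it equal $q_0$ to the left of these intervals and $p_1$ on $[-\tau,\infty)$, and interpolate linearly elsewhere. Between consecutive intervals, the slope is $O(t^{-4})$. On the final rise, it is at most $p_1/(1-4\tau)$. Hence $G$ is nondecreasing and $(1-\tau)B$-Lipschitz.

We use $t^7$ signs $X_{\ell,j,r}$. Here $\ell\in\mathbb Z/t\mathbb Z$ is a layer, $j\le N$ is a block, and $r\le N$ is a position in the block. Every entry of block $(\ell,j)$ has response probability

$$
G(\bar X_{\ell,j}),\qquad \bar X_{\ell,j}=\frac1N\sum_{j'=1}^NX_{\ell+1,j',j}.
$$

The data are $Y=(1-\tau)X$. Then (A1) holds, with all nonzero coefficients equal to $B/N$. If $d>t^7$, the remaining columns are zero and always observed.

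*Step 2: The data law.* With probability $1-\rho$, let all signs be independent and uniform. With probability $\rho$, draw them from the following law $P_1$.

Give the blocks independent labels $S_{\ell,j}\in\{0,\dots,t\}$, with probabilities $w_0=1-\tau$ and $w_i=\tau/t$ for $i\ge1$. Put $W_i=w_i(1+o_i)^{-N}$.

Let $\lambda_1,\dots,\lambda_t$ be the Lagrange weights for evaluation at $o_0$ from the nodes $o_1,\dots,o_t$. They satisfy

$$
\sum_{i=1}^t\lambda_io_i^m=o_0^m\qquad(0\le m\le t-1) \tag{17}
$$

and

$$
|\lambda_i|=\prod_{\substack{1\le h\le t\\h\ne i}}\frac{h^2}{|h^2-i^2|}=\frac{2(t!)^2}{(t-i)!\,(t+i)!}\le2 .
$$

For $x\in[-1,1]^N$ and $y\in\{-1,1\}^N$, write $\varphi_b(y;x)=\prod_r(1+bx_ry_r)$. Define

$$
f_0=\varphi_1,\qquad f_i=1-\frac{\lambda_iW_0}{W_i}\big(\varphi_{o_0/o_i}-1\big)\quad(i\ge1).
$$

Each $f_i$ has mean one under uniform $y$. For $i\ge1$ we have $W_0/W_i\le et/\tau$ and $No_0/o_i\le t^{-7}$. Therefore

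$$
\sup_{x,y}|f_i(y;x)-1|=O(t^{-6})\qquad(i\ge1). \tag{18}
$$

So all the $f_i$ are probability densities with respect to the uniform law.

Given all labels, let the blocks be independent. Block $(\ell,j)$ has density $f_{S_{\ell,j}}(\cdot\,;x)$, where $x=x(S_{\ell-1})$ is determined by the labels of the preceding layer:

$$
x_r=-1+\tau S_{\ell-1,r}/t .
$$

This defines $P_1$.

*Step 3: The scores recover the labels.* Given the labels of layer $\ell$, the $N$ terms of $\bar X_{\ell,j}$ are independent under $P_1$. By (18), each has mean $z_{S_{\ell,j}}+O(t^{-6})$. Since $N=t^3$, Hoeffding's inequality and a union bound show that

$$
G(\bar X_{\ell,j})=q_{S_{\ell,j}}\quad\text{for all }\ell,j
$$

with probability at least $1-e^{-ct}$.

Let $Q_1$ be the observed law obtained from $P_1$ when block $(\ell,j)$ is masked with response probability exactly $q_{S_{\ell,j}}$. The actual observed law under $P_1$ is within $e^{-ct}$ of $Q_1$ in total variation.

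*Step 4: One block hides the preceding labels.* Let $O$ be the observed set in a block, and put $a=|O|$. Write $f_{i,O}$ for the marginal of $f_i$ on $O$. Given $x$, the joint probability of label $i$, observed set $O$ and signs $y_O$ is

$$
2^{-a}W_io_i^af_{i,O}(y_O;x).
$$

For $a\le t$, we claim that

$$
\sum_{i=0}^tW_io_i^af_{i,O}(y_O;x)=\sum_{i=0}^tW_io_i^a . \tag{19}
$$

Expand the left side as a multilinear polynomial in $y_O$. Its constant term is the right side. For $J\subseteq O$ with $|J|=h\ge1$, the coefficient of $\prod_{r\in J}y_r$ is

$$
W_0\,o_0^h\Big(o_0^{a-h}-\sum_{i=1}^t\lambda_io_i^{a-h}\Big)\prod_{r\in J}x_r .
$$

This vanishes by (17), which proves (19).

*Step 5: Closing the cycle.* Let $Q_0$ be the MCAR observed law with independent uniform signs and the same mask distribution as $Q_1$. Its blocks are independent, and an observation $(O,y_O)$ has probability $2^{-a}\sum_iW_io_i^a$.

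Call an observed row *regular* if no block has more than $t$ observed entries. Since $q_i\le1/N$, the $Q_0$-probability of an irregular row is at most $tN/t!$.

Fix a regular row $z$. For layer $\ell$, let $(O_j,y_j)$ be the observation in block $j$, and put $a_j=|O_j|$. Define a matrix indexed by label vectors $\sigma,\sigma'\in\{0,\dots,t\}^N$:

$$
T_\ell(\sigma,\sigma')=\prod_{j=1}^N\frac{W_{\sigma_j'}\,o_{\sigma_j'}^{a_j}\,f_{\sigma_j',O_j}\big(y_j;x(\sigma)\big)}{\sum_iW_io_i^{a_j}} .
$$

By (19), each factor is a probability distribution in $\sigma_j'$, so $T_\ell$ is stochastic. Summing over the labels of all layers gives

$$
\frac{Q_1(z)}{Q_0(z)}=\operatorname{tr}(T_1T_2\cdots T_t). \tag{20}
$$

We next bound this trace from below. If $a_j=0$, the $j$th factor of $T_\ell$ does not depend on $\sigma$. If $a_j\ge1$, then

$$
\frac{W_0o_0^{a_j}}{\sum_iW_io_i^{a_j}}\le\frac{W_0o_0}{W_1o_1}=O(t^{-9}).
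$$

Together with (18), this shows that every factor dominates a measure of mass $1-O(t^{-6})$ that does not depend on $\sigma$. Taking the product over $N=t^3$ blocks, the rows of $T_\ell$ dominate a common measure of mass at least $1/2$.

Thus $T_\ell=\tfrac12E_\ell+\tfrac12F_\ell$, where both matrices are stochastic and $E_\ell$ has identical rows. A product of stochastic matrices that contains a factor with identical rows also has identical rows, and so has trace one. Expanding (20) therefore gives $Q_1(z)/Q_0(z)\ge1-2^{-t}$ for every regular $z$. Consequently,

$$
\operatorname{TV}(Q_0,Q_1)=\sum_z\{Q_0(z)-Q_1(z)\}_+\le2^{-t}+tN/t! .
$$

*Step 6: Conclusion.* In the uniform component of the data law, all response probabilities equal $p_1$ with probability at least $1-e^{-ct}$. Let $Q_2$ be the observed law of uniform signs masked independently with response probability $p_1$. The observed law of our alternative is then within $e^{-ct}$ of

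$$
(1-\rho)Q_2+\rho Q_0 .
$$

This mixture is an MCAR law, because both components have the same data distribution and masks independent of the data.

It remains to check that the alternative is admissible. Uniformly over the constructed columns, as $t\to\infty$,

$$
p_v\to(1-\rho)p_1,\qquad s_v^2\to\rho(1-\rho)p_1^2,\qquad m_v\to0 .
$$

The last limit follows from the total variation bound. By (16), $G\ge\delta$ and $|Y_v|=1-\tau$, the law satisfies (A2) and (A3), and has $s>\varepsilon$, for large $t$.

The laws of $n$ rows are within $ne^{-ct}$ in total variation. Hence $n^*\ge e^{ct}/2$, and decreasing $c$ completes the proof. ∎
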